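# Bayes-optimal semi-supervised classification on arbitrary graphs: from total positivity to graph convolution networks of bounded depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised classification on a given graph whose node groups follow a Markov random field, with unlabelled feature nodes allowed. This is the model encoded by the belief propagation graph convolution network of Zhou, Li and Zhang. For two assortative groups, and more generally for ordered groups with totally positive affinities, we construct a convolution network that comes within $\varepsilon$ of the Bayes accuracy on **every** graph. Its depth is $O(w/(\rho\varepsilon^2))$, where $\rho$ is the fraction of training labels and $w$ is the total coupling per item. No assumption is made on loops, expansion, maximum degree or external fields, and the couplings need not be weak. The dependence on $\rho$ is optimal up to a logarithm.

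We also show that total positivity is necessary. A symmetric affinity matrix admits such a guarantee if and only if it is totally positive of order two under some ordering of the groups. In that case the Bayes accuracy cannot jump at any positive label fraction, the network tolerates adversarial errors in the graph, and its parameters can be learned from the training labels.

## I. Introduction

In semi-supervised classification on a graph, the groups of a few nodes are known and the others must be inferred. A graph convolution network (GCN) with $L$ layers [1] classifies each node from its neighborhood of radius $L$. The Bayes classifier uses the whole graph. It is therefore natural to ask when a depth that does not grow with the graph loses essentially nothing.

Zhou, Li and Zhang [2] approached this question through a joint stochastic block model (JSBM) of items and features. They unrolled its belief propagation (BP) equations into a network, BPGCN, and argued by the cavity method that it is Bayes optimal on the random graphs of the model. They also removed the field contributed by non-edges, remarking that the training labels already control the group sizes, and applied the network to real citation graphs. Without that field, their equations describe a Markov random field on the given graph, a classical model for this task [3]. On a graph with many short loops, however, the cavity argument no longer applies.

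The rigorous results we know of restrict either the graph or the interactions. On the two-group stochastic block model, local BP is optimal, as conjectured in [4] and proved by Yu and Polyanskiy [5]. Recent work on optimal architectures and their depth [6], and on robustness [7], also concerns locally tree-like random graphs. El Alaoui and Montanari [8] treat amenable graphs, which excludes expanders. Correlation decay methods [9] need weak interactions. Ferromagnets are tractable when all fields have one sign [10], but training labels create fields of both signs, and approximating the partition function is then #BIS-hard [11].

In this study we remove the restrictions on the graph and on the interaction strength, and we determine exactly for which affinity matrices this can be done. There are three main results.

- For totally positive affinities, random training labels make the posterior stable: nearly optimal free energy forces nearly correct marginals (Theorem 1).
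- An explicit network of bounded depth is nearly Bayes optimal on every graph (Theorem 2).
- For every other symmetric affinity matrix, no classifier of bounded radius has this property (Theorem 3).

The proof combines several known tools. We write the free energy using sequential Gumbel perturbations [12] and make the resulting problem concave by the Lovász extension [13]. Non-sequential perturbations, which give only an upper bound, were applied to such models in [14]. Our comparison of two solutions through their maximum and minimum follows the spirit of [15]. The layers are extragradient steps [16], and a zero-temperature precedent is the local approximation of maximum flows [17]. That random labels weaken correlations is familiar from the pinning lemma [18]. Here we use instead a quantitative form of the remark in [2] about group sizes.

Section II defines the model, and Sec. III turns inference into a concave program. Section IV proves stability. Section V constructs and trains the network. Section VI proves the matching limitations, and Sec. VII concludes.

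## II. Joint model on a given graph

Let $\mathcal G$ be any finite simple graph. Among its nodes, $n\ge1$ are *items* and the others are *features*. Each node $v$ has a group $t_v\in\{0,\dots,\kappa-1\}$. The ground truth $t^*$ is drawn from

$$
\mu(t)\propto\prod_v\alpha_v(t_v)\prod_{(uv)}P_{uv}(t_u,t_v). \tag{1}
$$

The node priors $\alpha_v$ are arbitrary nonzero, nonnegative vectors. They can absorb any observed attributes that are independent given the groups. The affinity matrices $P_{uv}$ have positive entries. BPGCN corresponds to one matrix $\mathbf P$ on item–item edges and another, $\mathbf Q$, on item–feature edges.

Each item enters the training set $\Omega$ with probability $\rho>0$, independently of the others and of $t^*$. Features are never labelled. We write $\mu_\Omega$ for the posterior and $\psi_v$ for its marginals.

The *accuracy* of a classifier is the expected fraction of items that it classifies correctly. Its maximum, the Bayes accuracy, is
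$$
\mathcal A(\rho)=\frac1n\,\mathbb E\sum_i\max_a\psi_i(a).
$$
Throughout, $i$ ranges over items. A classifier has *radius $L$* if it applies one rule, possibly randomized, to the ball of radius $L$ around each item. The rule sees the priors, affinities and training labels in the ball, but not the names of the nodes.

We call the model *attractive* if every $P_{uv}$ is totally positive of order two, that is,

$$
J_{uv}^{ab}:=\frac12\log\frac{P_{uv}(a,b)\,P_{uv}(a-1,b-1)}{P_{uv}(a-1,b)\,P_{uv}(a,b-1)}\ \ge 0,\qquad 1\le a,b\le\kappa-1 . \tag{2}
$$

The *coupling per item* is
$$
w=\frac1n\sum_{(uv)}\sum_{a,b}J^{ab}_{uv}.
$$
For two groups with the matrices of [2], condition (2) says that $p_{\rm in}\ge p_{\rm out}$ and $q_{\rm in}\ge q_{\rm out}$. If an item has on average $c_1$ item neighbors and $c_2$ features, then
$$
w=\frac{c_1}2\log\frac{p_{\rm in}}{p_{\rm out}}+c_2\log\frac{q_{\rm in}}{q_{\rm out}}.
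$$
For larger $\kappa$, examples include $P(a,b)=e^{-\phi(a-b)}$ with $\phi$ convex.

Encode a group $a$ by the vector $x(a)\in\{0,1\}^{\kappa-1}$ with $x_b(a)=\mathbf 1\{a\ge b\}$. Orient the edges arbitrarily. A *link* $e$ is an edge $(uv)$ together with a pair $(a,b)$ as in (2). It has weight $J_e=J^{ab}_{uv}$, and we put $(\nabla X)_e=X_{u,a}-X_{v,b}$.

Up to terms involving one node,
$$
\log P_{uv}(t_u,t_v)=\sum_{a,b}2J^{ab}_{uv}\,x_a(t_u)\,x_b(t_v).
$$
Since $2xy=x+y-|x-y|$ for bits, the posterior is

$$
\mu_\Omega(t)=\frac{e^{H(t)}}Z,\qquad H(t)=\sum_vh_v(t_v)-\sum_eJ_e\,|(\nabla x(t))_e|,\qquad t\in\prod_vS_v . \tag{3}
$$

Here $S_v=\{t_v^*\}$ for $v\in\Omega$, and otherwise $S_v$ is the support of $\alpha_v$. The field $h_v$ is computed from $\alpha_v$ and the edges at $v$. We set it to zero outside the support of $\alpha_v$.

Until Sec. VI all models are attractive.

## III. Bayesian inference as a concave program

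Fix the training data and an order of the nodes. Give each node independent standard Gumbel variables $g_v(0),\dots,g_v(\kappa-1)$, shifted to have mean zero, and write $\mathbb E_g$ for the average over this noise. We use the Gumbel-max identity: for any probability vector $p$, the maximum of $\log p(a)+g_v(a)$ has mean zero, and the maximizer has law $p$.

Let $\mathcal F_v$ be generated by the noise of $v$ and of all earlier nodes, and $\mathcal F_{<v}$ by that of the earlier nodes alone. A *policy* is a random labelling $t$ with $t_v\in S_v$ and $t_v$ measurable with respect to $\mathcal F_v$. Its value and its deficit are

$$
\Phi(t)=\mathbb E_g\Big[H(t)+\sum_vg_v(t_v)\Big],\qquad \Delta(t)=\log Z-\Phi(t).
$$

**Lemma 1.** *Every policy satisfies $\Delta(t)\ge D_{\rm KL}(\mathrm{law}(t)\,\|\,\mu_\Omega)$. There is a policy $\tau$ with law $\mu_\Omega$ and $\Delta(\tau)=0$.*

*Proof.* Let $p$ be the conditional law of $t_v$ given $\mathcal F_{<v}$. The Gumbel-max identity gives
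$$
\mathbb E_g[\,g_v(t_v)+\log p(t_v)\mid\mathcal F_{<v}]\le0.
$$
The earlier labels $t_{<v}$ are $\mathcal F_{<v}$-measurable. In terms of Shannon entropy, therefore,
$$
\mathbb E_g\,g_v(t_v)\le \mathrm{Ent}(t_v\mid\mathcal F_{<v})\le\mathrm{Ent}(t_v\mid t_{<v}).
$$
Summing over $v$ yields
$$
\Phi(t)\le\mathbb E_gH(t)+\mathrm{Ent}(t)=\log Z-D_{\rm KL}(\mathrm{law}(t)\,\|\,\mu_\Omega).
$$
Now define recursively $\tau_v=\arg\max_a[\log\mu_\Omega(t_v=a\mid\tau_{<v})+g_v(a)]$. This policy has law $\mu_\Omega$ and makes every inequality above an equality. ∎

We next allow fractional labels. Let $K_v$ be the convex hull of $\{x(a):a\in S_v\}$. A *fractional policy* is a family $X$ with $X_v\in K_v$ and $X_v$ measurable with respect to $\mathcal F_v$. Put
$$
b_{v,a}=h_v(a)-h_v(a-1)+g_v(a)-g_v(a-1),
$$
and define

$$
\Phi(X)=\mathbb E_g\Big[\sum_v\big(h_v(0)+b_v\cdot X_v\big)-\sum_eJ_e|(\nabla X)_e|\Big],\qquad\Delta(X)=\log Z-\Phi(X). \tag{4}
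$$

This agrees with the previous definition when $X=x(t)$. It is concave because $J_e\ge0$.

With the conventions $X_{v,0}=1$ and $X_{v,\kappa}=0$, the marginals proposed by $X$ are
$$
\psi^X_v(a)=\mathbb E_g[X_{v,a}-X_{v,a+1}].
$$

**Lemma 2.** *For $r\in(0,1)$ let $t^r_v=\#\{1\le a\le\kappa-1:X_{v,a}>r\}$. Each $t^r$ is a policy, and*
$$
\Phi(X)=\int_0^1\Phi(t^r)\,dr,\qquad \|X_v-x(\tau_v)\|_1=\int_0^1|t^r_v-\tau_v|\,dr .
$$
*In particular, $\max_X\Phi(X)=\log Z$.*

*Proof.* Write $X_v=\sum_ap(a)x(a)$ with $p$ supported on $S_v$. Then $t_v^r=a$ exactly when $X_{v,a+1}\le r<X_{v,a}$, an interval of length $p(a)$. Hence $t^r_v\in S_v$ and $x_a(t^r_v)=\mathbf 1\{X_{v,a}>r\}$. Both identities now follow from
$$
\int_0^1\big|\mathbf 1\{y>r\}-\mathbf 1\{y'>r\}\big|\,dr=|y-y'|,\qquad y,y'\in[0,1].
$$
The last claim follows from Lemma 1. ∎

Unlike the Bethe free energy, the functional (4) is exact on every graph, and all its local maxima are global.

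## IV. Absence of first-order transitions

A small deficit does not in general imply correct marginals, because two different phases can have almost the same free energy. Random training labels exclude this.

**Theorem 1.** *Let $X$ be a fractional policy, which may be chosen depending on $\Omega$, on $t^*$, and on any further data independent of $g$. Then*

$$
\frac1n\,\mathbb E\sum_i d_{\rm TV}(\psi_i^X,\psi_i)\ \le\ \frac1n\,\mathbb E\sum_i\mathbb E_g\|X_i-x(\tau_i)\|_1\ \le\ (\kappa-1)\sqrt{\frac{8\,\mathbb E\,\Delta(X)}{\rho n}} . \tag{5}
$$

*Proof.* For uniform $r$, the pair $(t_i^r,\tau_i)$ is a coupling of $\psi_i^X$ and $\psi_i$. The first inequality therefore follows from Lemma 2. We prove the second in three steps.

*Step 1: the labels control the mean group.* For fixed numbers $\phi_i\in[0,1]$ and $|s|\le\rho$,

$$
\log\mathbb E\exp\Big[s\sum_i\phi_i\big(1-\mathbf 1\{i\in\Omega\}/\rho\big)\Big]\le\frac{s^2n}\rho . \tag{6}
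$$

Indeed, the terms in the exponent are independent and centered. Each is bounded by $1$ in absolute value and has variance at most $s^2/\rho$. The bound follows from $e^y\le1+y+y^2$ for $|y|\le1$.

Define
$$
M(t)=\sum_i\frac{t_i}{\kappa-1},\qquad \widehat M=\frac1\rho\sum_{i\in\Omega}\frac{t_i^*}{\kappa-1},\qquad \Lambda(s)=\log\sum_t\mu_\Omega(t)\,e^{s(M(t)-\widehat M)} .
$$
Given the training data, $\widehat M$ is fixed and $t^*$ has law $\mu_\Omega$. Jensen's inequality, followed by (6) conditionally on $t^*$, gives

$$
\mathbb E\,\Lambda(s)\le\log\mathbb E\,e^{s(M(t^*)-\widehat M)}\le\frac{s^2n}\rho,\qquad|s|\le\rho . \tag{7}
$$

*Step 2: every error shows up in $M$.* Fix the training data and a policy $t$. The nodewise maximum $t^+=t\vee\tau$ and minimum $t^-=t\wedge\tau$ are policies. Replacing $(t,\tau)$ by $(t^+,t^-)$ preserves the sum of all one-node terms, including the noise. It does not increase the sum of the two penalties on any link. Hence
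$$
\Delta(t^+)+\Delta(t^-)\le\Delta(t)+\Delta(\tau)=\Delta(t).
$$
By the Gibbs variational inequality and Lemma 1, for $s>0$,
$$
\pm s\,\mathbb E_g\big[M(t^\pm)-\widehat M\,\big]\le\Delta(t^\pm)+\Lambda(\pm s).
$$
Add these two inequalities and use $t_i^+-t_i^-=|t_i-\tau_i|$ to obtain

$$
\frac s{\kappa-1}\sum_i\mathbb E_g|t_i-\tau_i|\le\Delta(t)+\Lambda(s)+\Lambda(-s). \tag{8}
$$

For fixed training data this holds for all policies simultaneously.

*Step 3: averaging.* Apply (8) to $t^r$, integrate over $r$, and use Lemma 2 and (7). With $G=\mathbb E\Delta(X)$, the middle term of (5) is at most
$$
(\kappa-1)\Big(\frac G{ns}+\frac{2s}\rho\Big),\qquad 0<s\le\rho.
$$
If $0<G\le2\rho n$, take $s=\sqrt{\rho G/(2n)}$. If $G=0$, let $s\to0$. If $G>2\rho n$, the claimed bound exceeds the trivial bound $\kappa-1$. ∎

In block models with many groups, the accuracy is predicted to jump as labels are added [19]. In an attractive model the Bayes accuracy cannot do so, along any sequence of graphs.

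**Corollary 1.** *For $0<\rho'<\rho\le1$,*
$$
0\le\mathcal A(\rho)-\mathcal A(\rho')\le(\kappa-1)\sqrt{8\log\kappa\cdot\frac{\rho-\rho'}{\rho'}} .
$$

*Proof.* Couple the training sets so that $\Omega'\subset\Omega$. This gives the first inequality. The optimal policy for $\Omega$ is also a policy for $\Omega'$. Its deficit there is $-\log\mu(t^*_{\Omega\setminus\Omega'}\mid t^*_{\Omega'})$, whose mean is at most $(\rho-\rho')n\log\kappa$. Apply Theorem 1 at rate $\rho'$, and note that $\psi\mapsto\max_a\psi(a)$ is $1$-Lipschitz in total variation. ∎

This bound depends on neither the graph nor the couplings.

## V. From the concave program to a graph convolution network

### A. The layers

The network carries a state $X_v\in\mathbb R^{\kappa-1}$ on each node and a message $f_e\in[-1,1]$ on each link. Both are functions of the noise.

Let $d_v$ be the total weight of the links at $v$. A node with $d_v=0$ is independent of the others and is solved exactly, so we omit such nodes. Let $(\operatorname{div}f)_{v,a}$ be the sum of $J_ef_e$ over links leaving $(v,a)$, minus the sum over links entering it.

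Given $z=(X,f)$ and $z'=(X',f')$, one layer $\mathsf S(z,z')$ returns

$$
\begin{aligned}
X_v^{\rm new}&=\Pi_{K_v}\Big[X_v+\frac1{2d_v}\Big(b_v-\mathbb E_g\big[(\operatorname{div}f')_v\mid\mathcal F_v\big]\Big)\Big],\\
f_e^{\rm new}&=\Pi_{[-1,1]}\Big[f_e+\tfrac12(\nabla X')_e\Big],
\end{aligned} \tag{9}
$$

where $\Pi$ denotes Euclidean projection. A layer thus consists of a degree-normalized convolution, an average over the noise of later nodes, a skip connection, and a piecewise linear activation.

Start from $z^0=(\tfrac12\mathbf 1,0)$. For even $L$, compute

$$
y^k=\mathsf S(z^k,z^k),\qquad z^{k+1}=\mathsf S(z^k,y^k),\qquad 0\le k<L/2. \tag{10}
$$

Let $\bar X$ be the mean of the node states of the $y^k$. The output $\hat\psi_v$ is $\psi_v^{\bar X}$, averaged over a uniformly random order of the nodes. Item $i$ is assigned to a group maximizing $\hat\psi_i$.

Each layer extends the range of dependence by at most one edge. The conditional expectation does not extend it, since it only integrates out noise variables already involved. Only the relative order within a ball matters. The classifier therefore has radius $L$.

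**Lemma 3.** *For every order and all training data, $\Delta(\bar X)\le(\kappa+1)wn/L$.*

The proof is in Appendix A.

### B. Optimality on every graph

**Theorem 2.** *For every attractive model on every graph,*

$$
\frac1n\,\mathbb E\sum_id_{\rm TV}(\hat\psi_i,\psi_i)\le(\kappa-1)\sqrt{\frac{8(\kappa+1)\,w}{\rho L}} . \tag{11}
$$

*More generally, run the network on an incorrect attractive model $H'$ with the same sets $S_v$, with coupling per item at most $w$, and with $\max_t|H'(t)-H(t)|\le\gamma n$. This model may have different edges, and may be chosen by an adversary who knows $t^*$ and $\Omega$. Then the left side of (11) is at most*

$$
(\kappa-1)\sqrt{\frac8\rho\Big(\frac{(\kappa+1)w}L+2\gamma\Big)} . \tag{12}
$$

*In both cases the accuracy falls short of $\mathcal A(\rho)$ by at most twice the stated bound.*

*Proof.* By Lemma 2, replacing $H'$ with $H$ changes both $\Phi(\bar X)$ and $\log Z$ by at most $\gamma n$. By Lemma 3, the deficit of $\bar X$ in the true model is therefore at most $(\kappa+1)wn/L+2\gamma n$. Apply Theorem 1 for each order, and average using convexity of $d_{\rm TV}$. This proves (12), and (11) is the case $\gamma=0$.

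Finally, if $a$ maximizes $\psi_i$ and $\hat a$ maximizes $\hat\psi_i$, then
$$
\psi_i(a)-\psi_i(\hat a)\le[\psi_i(a)-\hat\psi_i(a)]+[\hat\psi_i(\hat a)-\psi_i(\hat a)]\le2d_{\rm TV}(\hat\psi_i,\psi_i).\qquad∎
$$

For two groups, any even depth $L\ge96w/(\rho\varepsilon^2)$ thus comes within $\varepsilon$ of the Bayes accuracy. Appendix B shows that the averages in (9) can be replaced by sampling, at a cost per item that depends on neither the size of the graph nor its degrees.

Lemma 3 also holds without training labels. It then shows that $\log Z$ is within $(\kappa+1)wn/L$ of a sum of local terms, for every attractive model with arbitrary fields.

### C. Learning the parameters

As in [2], unknown parameters can be fitted on the training labels. Let $\Theta$ be a finite list of attractive models, fixed in advance, whose priors have the same supports as the true ones. Hold out each training label with probability $\delta\in(0,1/2]$. Run the network for each candidate on the remaining labels, and keep the candidate with the fewest errors on the held-out labels.

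**Corollary 2.** *Suppose some candidate satisfies the conditions on $H'$ in Theorem 2. Then the accuracy of the selected network falls short of $\mathcal A(\rho)$ by at most*
$$
4(\kappa-1)\sqrt{\delta\log\kappa}+8(\kappa-1)\sqrt{\frac{(\kappa+1)w/L+2\gamma}\rho}+2\sqrt{\frac{\log|\Theta|}{\delta\rho n}} .
$$

*Proof.* The input labels have rate $(1-\delta)\rho\ge\rho/2$. By Corollary 1 and Theorem 2, the first two terms bound the loss of the good candidate.

Condition on $t^*$ and on the input labels, which every candidate classifies correctly. Each remaining item is held out independently with some probability $\pi\ge\delta\rho$. Let $e_\theta$ be the number of errors of candidate $\theta$, and let $\hat e_\theta$ be its number of held-out errors divided by $\pi$.

Since $\hat e_\theta$ is unbiased, selection adds at most $\mathbb E\max_\theta(e_\theta-\hat e_\theta)$ errors on average. By (6) at rate $\pi$, this is at most $s^{-1}\log|\Theta|+sn/\pi$ for $0<s\le\pi$. Optimizing gives $2\sqrt{n\log|\Theta|/\pi}$. If the optimal $s$ exceeds $\pi$, that bound exceeds $n$ and holds trivially. ∎

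For example, suppose that $\mathbf P$, $\mathbf Q$ and the two priors are shared across the graph and have bounded logarithms, and that there are $O(n)$ nodes and edges. For each $\gamma>0$, a net of size independent of $n$ then serves as $\Theta$. The Bayes accuracy is approached from a single partially labelled graph, without knowledge of the parameters.

## VI. Comparing local networks with the Bayes classifier

### A. The depth is nearly optimal

Take a long path of items with two groups, flat priors and $p_{\rm out}/p_{\rm in}=\rho\le1/2$. Then $w\le\log(1/\rho)$, and the group changes along each edge independently, with probability at most $\rho$.

Consider the classifier that copies the nearest label at or to the left of each item. As $n\to\infty$, its accuracy is at least
$$
\frac12+\frac12\sum_{k\ge0}\rho(1-\rho)^k(1-2\rho)^k\ge\frac23.
$$
A classifier of radius $L$ is correct with probability $1/2$ when its ball contains no label. Its accuracy is therefore at most $\frac12+\frac12(2L+1)\rho$.

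Coming within $1/12$ of the Bayes accuracy thus requires $2L+1\ge1/(6\rho)$. Theorem 2 achieves this with $L=O(\rho^{-1}\log(1/\rho))$.

### B. Total positivity is necessary

Let $\mathbf P$ be a symmetric $\kappa\times\kappa$ matrix with positive entries. A *$\mathbf P$-model* is a model (1) in which every node is an item, every edge carries $\mathbf P$, and the node priors are arbitrary.

**Theorem 3.**

*(a) Suppose that $\mathbf P$ satisfies (2) under some ordering of the groups. Then for all $c,\rho,\varepsilon>0$, one classifier of finite radius is within $\varepsilon$ of the Bayes accuracy on all $\mathbf P$-models of average degree at most $c$.*

*(b) Suppose that no such ordering exists. Then there are $c,\varepsilon,\rho_0>0$ such that, for every $0<\rho\le\rho_0$, every classifier of finite radius loses at least $\varepsilon$ on some $\mathbf P$-model of average degree at most $c$.*

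Part (a) follows from Theorem 2, since $w$ is bounded in terms of $c$ and $\mathbf P$. Part (b) is proved in Appendix C.

The matrix with $p_{\rm in}$ on the diagonal and $p_{\rm out}\ne p_{\rm in}$ elsewhere falls under (a) exactly when $\kappa=2$ and $p_{\rm in}>p_{\rm out}$. Indeed, for $\kappa\ge3$ the couplings $J^{11}$ and $J^{12}$ have opposite signs under every ordering. Assortativity alone therefore guarantees locality for two groups, but not for three.

## VII. Conclusions

We have determined the symmetric affinity matrices for which networks of bounded depth approach the Bayes accuracy on all sparse graphs: they are those that are totally positive of order two after reordering. For these matrices, inference is an exact concave program whose gradient steps are graph convolutions, and a small fraction of random labels makes its solution stable.

Three limitations remain. First, the model (1) omits the non-edge factors of the planted JSBM, as BPGCN does, so our theorems do not settle optimality in the planted model. Second, the optimal network is (9), and we claim nothing about BP itself on graphs with loops. Third, our evaluation of (9) takes linear time, but with a constant exponential in $L^2$. It would be valuable to know whether a network of moderate width can achieve the same guarantee.

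## Appendix A: Convergence of the layers

Consider square-integrable pairs $z=(X,f)$ in which each $X_v$ is $\mathcal F_v$-measurable. Omitting links of zero weight, these form a Hilbert space with norm
$$
\|z\|^2=\mathbb E_g\Big[\sum_vd_v|X_v|^2+\sum_eJ_ef_e^2\Big].
$$
Let $\mathcal K$ be the closed convex set where $X_v\in K_v$ and $|f_e|\le1$. Projection onto $\mathcal K$ acts pointwise.

Define
$$
\mathcal L(X,f)=\mathbb E_g\Big[\sum_v\big(h_v(0)+b_v\cdot X_v\big)-\sum_eJ_ef_e(\nabla X)_e\Big],
$$
so that $\Phi(X)=\min_{|f|\le1}\mathcal L(X,f)$. Define also
$$
F(X,f)=\Big(\big(d_v^{-1}\big(b_v-\mathbb E_g[(\operatorname{div}f)_v\mid\mathcal F_v]\big)\big)_v,\ \nabla X\Big).
$$
Then $\mathsf S(z,z')=\Pi_{\mathcal K}(z+\frac12F(z'))$, and direct substitution gives

$$
\langle F(z'),z-z'\rangle=\mathcal L(X,f')-\mathcal L(X',f). \tag{A1}
$$

The linear part of $F$ is $(X,f)\mapsto(-\nabla^*f,\nabla X)$, where $\nabla^*$ is the adjoint in this space. Since $\sum_eJ_e(\nabla X)_e^2\le2\sum_vd_v|X_v|^2$, the map $F$ is $\sqrt2$-Lipschitz, whatever the fields.

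Fix $z\in\mathcal K$. The two projections in (10) give
$$
\begin{aligned}
\langle F(y^k),z-z^{k+1}\rangle&\le2\langle z^{k+1}-z^k,\,z-z^{k+1}\rangle,\\
\langle F(z^k),z^{k+1}-y^k\rangle&\le2\langle y^k-z^k,\,z^{k+1}-y^k\rangle .
\end{aligned}
$$
The right sides add up to
$$
\|z-z^k\|^2-\|z-z^{k+1}\|^2-\|y^k-z^k\|^2-\|z^{k+1}-y^k\|^2 .
$$
By the Lipschitz bound,
$$
\langle F(y^k)-F(z^k),z^{k+1}-y^k\rangle\le\|y^k-z^k\|^2+\|z^{k+1}-y^k\|^2.
$$
Adding the three inequalities yields
$$
\langle F(y^k),z-y^k\rangle\le\|z-z^k\|^2-\|z-z^{k+1}\|^2 .
$$

Let $(\bar X,\bar f)$ be the mean of the $y^k$. Summing over $k<L/2$ and using (A1), we obtain
$$
\mathcal L(X,\bar f)-\mathcal L(\bar X,f)\le\frac2L\|z-z^0\|^2.
$$
Choose $X=x(\tau)$ and $f=\operatorname{sign}(\nabla\bar X)$. The left side is then at least $\log Z-\Phi(\bar X)=\Delta(\bar X)$. Since $\sum_vd_v=2wn$,
$$
\|z-z^0\|^2\le\frac{\kappa-1}4\cdot2wn+wn=\frac{\kappa+1}2\,wn .
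$$
This proves Lemma 3. ∎

## Appendix B: Evaluation by sampling

The vector $d_v^{-1}\mathbb E_g[(\operatorname{div}f)_v\mid\mathcal F_v]$ is the mean of the following random vector of length at most one. Choose a link $e$ at $v$ with probability $J_e/d_v$. Redraw the noise of the nodes later than $v$. Return $\pm f_e$ in the coordinate to which $e$ is attached, with the sign given by its orientation.

To evaluate a state at a given realization of the noise, replace this mean by an average of $N$ independent samples. Evaluate the required states of earlier layers recursively in the same way. Generate noise variables, and independent uniform times defining the order, only when they are requested.

Let $\eta_\ell$ bound the expected Euclidean error of any state or message up to layer $\ell$, uniformly over the noise. Projections are contractions, so (9) gives
$$
\eta_{\ell+1}\le2\eta_\ell+N^{-1/2},\qquad\eta_0=0.
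$$
Hence $\eta_L\le2^LN^{-1/2}$. Each evaluation makes at most $N+3$ recursive calls.

Take $N=\lceil4^L/\eta^2\rceil$ and average over $\lceil\eta^{-2}\rceil$ draws of the noise and the order. For fixed $\kappa$, this computes $\hat\psi_i$ with expected error $O(\eta)$, using
$$
\exp O\big(L^2+L\log(1/\eta)\big)
$$
arithmetic and sampling operations. The tables for sampling links are prepared once, in time linear in the size of the graph.

## Appendix C: Affinity matrices with no attractive ordering

We prove Theorem 3(b). The graph on pairs of groups used below is borrowed from the classification of conservative valued constraint problems [20]. The final step is the standard obstruction to local decoding of parity checks [21].

*Step 1: a sign-reversing walk.* Let $A=\log\mathbf P$, taken entrywise. For ordered pairs of distinct groups $p=(a,b)$ and $q=(a',b')$, put
$$
D(p,q)=A_{aa'}+A_{bb'}-A_{ab'}-A_{ba'} .
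$$
This quantity is symmetric in $p$ and $q$, and changes sign when one pair is reversed. Join $p$ and $q$ when $D(p,q)>0$. We claim that some pair is connected to its own reversal.

Suppose not. Reversal then matches up the connected components two by two. Choosing one component from each match gives a tournament on the groups. Any two of its arcs satisfy $D(p,q)\ge0$, since otherwise the reversal of $q$ would lie in the component of $p$.

Along a directed cycle, the numbers $D(p,q)$ sum to zero for each fixed arc $q$, so they all vanish. Every arc inside a strongly connected component therefore has $D(p,\cdot)=0$. Order the strongly connected components as the tournament does, and order the groups within each one arbitrarily. This ordering satisfies (2), a contradiction.

We thus have a walk $p_0=(a,b),p_1,\dots,p_k=(b,a)$ with $D(p_j,p_{j+1})>0$ for all $j$.

*Step 2: realizing three-spin interactions.* Take a path whose $j$th node has its prior supported on the two entries of $p_j$. Give that node spin $+1$ on the first entry and $-1$ on the second. Each edge is then an Ising coupling $D(p_j,p_{j+1})/4>0$, plus one-node terms that we cancel through the priors.

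The two endpoints use the groups $\{a,b\}$ with opposite conventions. In a common convention, summing out the interior leaves a strictly negative coupling. Reversing every pair gives a walk back to $(a,b)$, so the path can be continued. Two traversals give a positive coupling and three give a negative one, and both paths have interior nodes.

A growing field on an interior node takes the coupling continuously to zero. Parallel paths add their couplings. Every real Ising coupling between two nodes supported on $\{a,b\}$ can therefore be realized.

Now sum out a spin $\sigma_0$ with weight $\exp[y\sigma_0(\pm1+\sigma_1+\sigma_2+\sigma_3)]$. In the logarithm of the result, the coefficient of $\sigma_1\sigma_2\sigma_3$ is
$$
\pm\tfrac18\big(\log\cosh4y-4\log\cosh2y\big).
$$
As $y$ and the sign vary, this takes every real value. The lower-order terms can be cancelled. We obtain two finite gadgets, depending only on $\mathbf P$, whose weights on three terminals are proportional to $e^{\pm\sigma_1\sigma_2\sigma_3}$. Let $B$ bound their numbers of auxiliary nodes.

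*Step 3: the Bayes classifier succeeds.* Take $m$ terminals and $40m$ independent uniformly random triples of them. Draw uniform signs $\xi\in\{\pm1\}^m$. On each triple $(u,v,v')$, place the gadget with sign $\xi_u\xi_v\xi_{v'}$. The average degree is bounded in terms of $\mathbf P$.

The terminal spins can be written $\sigma_v=\xi_v\zeta_v$. Here $\zeta$ is independent of $\xi$ and has weight $\exp(\sum\zeta_u\zeta_v\zeta_{v'})$, the sum running over the triples.

A fixed $\zeta$ with at least $m/10$ minus signs has negative product on a random triple with probability at least $(1-0.8^3)/2-o(1)\ge1/5$. By the Chernoff bound, it has at least $4m$ negative triples except with probability $e^{-m}$. A union bound shows that, with probability $1-o(1)$, this holds for all such $\zeta$. Their total weight, relative to that of the all-plus configuration, is then at most $2^me^{-8m}$.

Predicting $\xi$ therefore has accuracy at least $0.9-o(1)$ on the terminals, averaged over the construction. For each fixed model the Bayes classifier does at least as well.

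*Step 4: local classifiers fail.* Fix the radius $L$. The ball around a terminal is determined by the triples within $L+1$ steps of it, their signs, and the training labels there. As $m\to\infty$, these triples form a hypertree with probability $1-o(1)$. In the limit, each terminal above the last level has $\mathrm{Poisson}(120)$ triples below it.

Give the classifier extra information: all of $\zeta$, and the three values of $\xi$ on every triple whose gadget has a labelled auxiliary node. The auxiliary labels then carry no further information.

Call a terminal *determined* if one of the following holds:

- it is labelled;
- some triple below it has a labelled auxiliary node;
- some triple below it has both lower terminals determined.

Suppose the root is not determined. Flip $\xi$ at the root. Recursively, in each triple below a flipped terminal, flip one undetermined lower terminal, chosen by a fixed rule. This preserves the law of $\xi$ and everything the classifier sees, and it reverses the spin of the root. The classifier is then correct with probability at most $1/2$.

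Let $r_j$ be the limiting probability that a terminal with $j$ levels below it is determined. Then
$$
r_0=\rho,\qquad r_{j+1}\le\rho+120\,(B\rho+r_j^2).
$$
For $\rho\le\rho_0:=1/[480(1+120B)]$, induction gives $r_j\le1/240$ for all $j$. The accuracy of the local classifier on the terminals is thus at most $1/2+1/480+o(1)$.

The terminals make up at least a fraction $1/(1+40B)$ of the nodes. On every node, the Bayes classifier is at least as accurate as the local one. For large $m$, the loss averaged over the construction therefore exceeds
$$
\varepsilon:=\frac1{3(1+40B)},
$$
and some realization has at least this loss. ∎

## References

[1] T. Kipf and M. Welling, Semi-supervised classification with graph convolutional networks, ICLR (2017).

[2] P. Zhou, T. Li and P. Zhang, Phase transitions and optimal algorithms for semi-supervised classifications on graphs: from belief propagation to graph convolution network, arXiv:1911.00197.

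[3] A. Blum and S. Chawla, Learning from labeled and unlabeled data using graph mincuts, ICML (2001); X. Zhu and Z. Ghahramani, Towards semi-supervised classification with Markov random fields, CMU technical report (2002).

[4] V. Kanade, E. Mossel and T. Schramm, Global and local information in clustering labeled block models, IEEE Trans. Inf. Theory (2016); E. Mossel and J. Xu, Local algorithms for block models with side information, ITCS (2016).

[5] Q. Yu and Y. Polyanskiy, Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, arXiv:2211.15242.

[6] A. Baranwal, K. Fountoulakis and A. Jagannath, Optimality of message-passing architectures for sparse graphs, NeurIPS (2023); A. R. Baranwal, The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy, arXiv:2607.16676.

[7] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer, Optimal robust community detection, arXiv:2611.25157.

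[8] A. El Alaoui and A. Montanari, On the computational tractability of statistical estimation on amenable graphs, Probab. Theory Relat. Fields (2021).

[9] D. Weitz, Counting independent sets up to the tree threshold, STOC (2006).

[10] M. Jerrum and A. Sinclair, Polynomial-time approximation algorithms for the Ising model, SIAM J. Comput. (1993).

[11] L. A. Goldberg and M. Jerrum, The complexity of ferromagnetic Ising with local fields, Combin. Probab. Comput. (2007).

[12] J. Rust, Optimal replacement of GMC bus engines, Econometrica (1987); T. Hazan and T. Jaakkola, On the partition function and random maximum a-posteriori perturbations, ICML (2012).

[13] L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art* (1983); F. Bach, Submodular functions: from discrete to continuous domains, Math. Program. (2019).

[14] T. Shpakova and F. Bach, Parameter learning for log-supermodular distributions, NeurIPS (2016).

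[15] R. Ahlswede and D. Daykin, An inequality for the weights of two families of sets, their unions and intersections, Z. Wahrsch. Verw. Gebiete (1978); N. Ruozzi, The Bethe partition function of log-supermodular graphical models, NeurIPS (2012).

[16] G. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody (1976); A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities, SIAM J. Optim. (2004).

[17] E. Csóka, Maximum flow is approximable by deterministic constant-time algorithm in sparse networks, preprint (2010).

[18] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. (2008).

[19] P. Zhang, C. Moore and L. Zdeborová, Phase transitions in semisupervised clustering of sparse networks, Phys. Rev. E (2014).

[20] V. Kolmogorov and S. Živný, The complexity of conservative valued CSPs, J. ACM (2013).

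[21] M. Mézard and A. Montanari, *Information, Physics, and Computation* (Oxford University Press, 2009).
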